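# On the Optimal Local Convergence Ratio for Nonconvex Minimax Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum of finitely many twice continuously differentiable functions near a local minimizer at which it grows quadratically. It is shown that the conjugate gradient ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is attainable there, asymptotically and per gradient evaluation, where $\kappa$ is a condition number of the family of Lagrangian Hessians. The proof does not assume convexity, strict complementary slackness or uniqueness of multipliers, and every Lagrangian Hessian may be indefinite. The method adds momentum to a Pshenichnyi subproblem in which the function values are doubled. Its local version uses the active set and two curvature bounds. A descent version needs no such data, and attains the ratio whenever it converges to a minimizer of this kind. In infinite dimension, no deterministic first-order method has a smaller worst-case ratio. The local result is extended to functions composed with linear maps and to the maximum eigenvalue.

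## 1. Introduction

This paper determines how fast a first-order method can converge, locally and independently of the dimension, on the minimax problem

$$\min_{x\in X}\ \psi(x),\qquad \psi(x)=\max_{j\in\mathbf p}f^j(x).\tag{1}$$

Here $X$ is $\mathbb R^n$ or any real Hilbert space, $\mathbf p=\{1,\dots,p\}$, and the functions $f^j$ are twice continuously differentiable. An *evaluation* returns all of their values and gradients at one point. We say that $\psi$ has *quadratic growth* at $\hat x$, with modulus $m_0>0$, if

$$\psi(x)\ge\psi(\hat x)+\tfrac12m_0\|x-\hat x\|^2\quad\text{for all }x\text{ near }\hat x.\tag{2}$$

Wiest and Polak (Ref. 1) showed that the values generated by the Pshenichnyi linearization method (Ref. 2) converge with ratio at most $1-m/M$, without strict complementary slackness. In their theorem, $M$ bounds the Hessians of all the functions, and $m>0$ is a lower bound, on a subspace, for the Lagrangian Hessian of *every* multiplier. Anitescu (Ref. 3) proved linear convergence of a method of this type under quadratic growth. Drusvyatskiy and Lewis (Ref. 4) studied the general prox-linear method. They obtained ratios of the form $1-c(m/M)^2$ under subregularity of the subdifferential, and $1-c\,m/M$ under tilt stability. Davis and Jiang (Ref. 5) obtained nearly linear convergence from subgradients alone, under assumptions which include strict complementarity.

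For $p=1$ the best ratio is known. With $\kappa=M/m$, Polyak's heavy-ball method (Ref. 6) reduces the distance to the minimizer with the asymptotic ratio

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{3}$$

and this cannot be improved (Refs. 7 and 8). Dependence on $\sqrt\kappa$ is also known for maxima of strongly convex functions (Ref. 8, Section 2.3) and, up to a logarithm, for smooth strongly star-convex functions (Ref. 9). Under nondegeneracy assumptions, inertial methods for nonsmooth problems can be analyzed by linearizing the iteration (see, for example, Ref. 10).

These results do not cover a general point satisfying (2). Such a point may have many multipliers, each with an indefinite Lagrangian Hessian, and the iteration need not have a linearization there. Polyak's parameters are also known to be fragile outside the linear setting: they can produce cycles on a strongly convex, piecewise quadratic function (Ref. 11). We know of no earlier bound with square-root dependence on the condition number under (2) alone.

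We show that (3) is nevertheless the optimal ratio. The reason is that, for a quadratic $f$, the expression

$$2f(x)+\langle\nabla f(x),z-x\rangle\tag{4}$$

is symmetric in $x$ and $z$, and that symmetry survives the taking of a maximum. A subproblem built on (4) therefore admits an energy function, although the iteration is nonlinear.

Several ingredients are borrowed. Momentum inside a proximal subproblem appears in Ref. 12. The factor two comes from Euler's identity for homogeneous functions, which has been used for a single smooth function in Refs. 13 and 14, and it recalls the doubled Newton step at a double root. Our correction step is of Levenberg–Marquardt type. What we believe to be new is the use of (4) inside the maximum, and the rate theorem which results.

The algorithm is stated in Section 2. In Section 3 we prove the local rate and recall the matching lower bound. In Section 4 we obtain the same asymptotic ratio for a descent method which uses no information about $\hat x$. Section 5 treats composite problems.

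## 2. The Algorithm

Fix a nonempty set $J\subset\mathbf p$ and let $F(x)=(f^j(x))_{j\in J}$. The space $\mathbb R^J$ carries the maximum norm $|\cdot|$, and $\mathbf 1$ is its vector of ones. For $w\in\mathbb R^J$, define

$$\operatorname{osc}(w)=\max_jw^j-\min_jw^j,\qquad\varphi(w)=\max_jw^j+\operatorname{osc}(w).$$

The function $\varphi$ is convex, positively homogeneous and 3-Lipschitz, and $\varphi(w+t\mathbf 1)=\varphi(w)+t$. With $\tau(x)=\operatorname{osc}(F(x))^{1/2}$, define the correction

$$c(x)=\arg\min_{c\in X}\ \operatorname{osc}\big(F(x)+F'(x)c\big)^2+\tau(x)\|c\|^2,\tag{5}$$

taking $c(x)=0$ if $\tau(x)=0$. Given $0<m<M$, set

$$q=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\qquad\alpha=\frac4{(\sqrt M+\sqrt m)^2},\qquad\beta=q^2,\qquad\gamma=\frac{M+m}2.$$

These numbers satisfy

$$\alpha\gamma=1+\beta,\qquad\alpha(M-m)=4q.\tag{6}$$

**Algorithm 2.1.**

*Data:* $y\in X$; $J\subset\mathbf p$; $0<m<M$.

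*Step 0:* Set $x_{-1}=x_0=y+c(y)$ and $k=0$.

*Step 1:* Let $(\alpha_k,\beta_k)=(1/\gamma,0)$ if $k=0$, and $(\alpha_k,\beta_k)=(\alpha,\beta)$ otherwise. Compute

$$x_{k+1}=\arg\min_{x\in X}\ \varphi\Big(2F(x_k)+F'(x_k)\big(x-x_k+c(x_k)\big)\Big)+\frac1{2\alpha_k}\big\|x-x_k-\beta_k(x_k-x_{k-1})\big\|^2.\tag{7}$$

*Step 2:* Replace $k$ by $k+1$ and go to Step 1. ∎

Each iteration uses one evaluation and solves two convex quadratic programs. When $J$ has one element, $c(\cdot)=0$ and the algorithm is the heavy-ball method.

We next define the condition number. Given $\hat x$, let $\hat\psi=\psi(\hat x)$, and define the active set, the multiplier set and the tangent subspace by

$$I=\{j\in\mathbf p\mid f^j(\hat x)=\hat\psi\},$$

$$U=\Big\{\mu\in\mathbb R^I\ \Big|\ \mu\ge0,\ \sum_j\mu^j=1,\ \sum_j\mu^j\nabla f^j(\hat x)=0\Big\},$$

$$T=\{e\in X\mid\langle\nabla f^j(\hat x),e\rangle=0\text{ for all }j\in I\}.$$

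The point $\hat x$ is *stationary* if $U\ne\emptyset$. Let $H(\mu)=\sum_{j\in I}\mu^j\nabla^2f^j(\hat x)$.

We call a pair $0<m<M$ *admissible* if, for every $e\in T$, there exists $\mu\in U$ such that

$$\langle e,H(\mu)e\rangle\ge m\|e\|^2\qquad\text{and}\qquad\langle z,H(\mu)z\rangle\le M\|z\|^2\quad\forall z\in T.\tag{8}$$

The multiplier may depend on $e$. Taking $e=0$ shows that admissibility implies stationarity. We define $\hat\kappa$ as the infimum of $M/m$ over all admissible pairs.

The following is a form of the classical second-order necessary condition (Ref. 15).

**Proposition 2.1:** If (2) holds, then $(m_0,M)$ is admissible for every $M>m_0$ such that $\langle z,H(\mu)z\rangle\le M\|z\|^2$ for all $\mu\in U$ and $z\in T$.

*Proof:* Let $e\in T$ and $w\in X$. Substituting $x=\hat x+te+\frac12t^2w$ in (2) and letting $t\to0$ gives

$$\max_{j\in I}\big\{\langle\nabla f^j(\hat x),w\rangle+\langle e,\nabla^2f^j(\hat x)e\rangle\big\}\ge m_0\|e\|^2.$$

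By linear programming duality, the infimum of the left side over $w$ equals $\max_{\mu\in U}\langle e,H(\mu)e\rangle$. ∎

For an example of the kind discussed in Ref. 3, take polar coordinates $(r,\phi)$ in $\mathbb R^2$ and let

$$f^j=\tfrac12r^2\big[\cos(2\phi-2\pi j/3)-\tfrac14\big],\qquad j=1,2,3.$$

These are quadratic forms, and $(1/4,3/4)$ is admissible at the origin. Yet every $H(\mu)$ has negative trace. Adding a third coordinate $t$, and the term $t^2/4$ to each function, preserves this admissible pair and makes every $H(\mu)$ indefinite.

## 3. Local Convergence at the Optimal Ratio

For comparison, we state the theorem of Wiest and Polak in the case of equal weights.

**Theorem 3.1:** (Ref. 1) Let $X=\mathbb R^n$. Suppose that

(i) the initial level set of $\psi$ is bounded and contains a single stationary point $\hat x$;

(ii) the Hessians of all the $f^j$ have norm less than $M$ everywhere;

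(iii) there is an $m>0$ such that $\langle e,H(\mu)e\rangle>m\|e\|^2$ for every $\mu\in U$ and every $e\neq0$ orthogonal to the gradients $\nabla f^j(\hat x)$ which receive positive weight in some multiplier.

Then the Pshenichnyi algorithm, with exact line search and a weight in $(m,M)$, either terminates at $\hat x$ or converges to it with

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-\frac mM.\qquad∎$$

The pair $(m,M)$ of Theorem 3.1 is admissible. We need only the following assumptions.

**Hypothesis 3.1:** The functions $f^j$ are twice continuously differentiable, and Algorithm 2.1 is run with $J=I$. ∎

**Hypothesis 3.2:** The pair $(m,M)$ is admissible at $\hat x$. ∎

For every sufficiently small $\delta>0$, the set $\{j\mid f^j(y)\ge\psi(y)-\delta\}$ equals $I$ for all $y$ near $\hat x$.

Write $A=F'(\hat x)$ and $Q(e,z)=F''(\hat x)(e,z)$. Let $P$ and $P^\perp$ be the orthogonal projections onto $T=\operatorname{Null}(A)$ and $T^\perp$. Since $T^\perp$ is finite-dimensional, there is a $\sigma>0$ such that $|Aw|\ge\sigma\|P^\perp w\|$ for all $w$.

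For $\mu\in U$ we have $\langle\mu,Aw\rangle=0$, so $\min_j(Aw)^j\le0\le\max_j(Aw)^j$. Hence

$$\varphi(Aw)\ge\operatorname{osc}(Aw)\ge|Aw|\ge\sigma\|P^\perp w\|.\tag{9}$$

Let

$$\omega(r)=\sup\{\|F''(x)-F''(\hat x)\|\mid\|x-\hat x\|\le r\},$$

so that $\omega(r)\to0$ as $r\to0$. We call $r>0$ *small* if $r\le1$ and $\omega(r)\le1$. For $x=\hat x+e$ with $\|e\|\le r$, Taylor's theorem gives

$$\begin{aligned}
\big|F(x)-\hat\psi\mathbf 1-Ae-\tfrac12Q(e,e)\big|&\le\tfrac12\omega(r)r^2,\\
\big|F'(x)w-Aw-Q(e,w)\big|&\le\omega(r)\,r\|w\|.
\end{aligned}\tag{10}$$

In this section, $C$ denotes various constants depending only on $m$, $M$, $\sigma$, $\|A\|$ and $\|Q\|$.

Two technical lemmas are needed. The first says that the correction (5) recovers the component of the error normal to $T$, without any decision about the rank of $A$.

**Lemma 3.1:** Suppose that Hypotheses 3.1 and 3.2 hold. If $r$ is small and $\|e\|\le r$, then

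$$\|c(\hat x+e)+P^\perp e\|\le Cr^{9/8}.$$

*Proof:* See the Appendix. ∎

The second concerns the function

$$b(e,z)=\inf_{w\in X}\varphi\big(Aw+Q(e,z)\big),$$

which takes the place of the Hessian bilinear form.

**Lemma 3.2:** Suppose that Hypotheses 3.1 and 3.2 hold. Then

(a) $b(e,z)=b(z,e)$, and $b(e,tz)=t\,b(e,z)$ for $t\ge0$;

(b) the infimum is attained at some $w$ with $\|w\|\le C\|e\|\|z\|$;

(c) $|b(e,z)-b(e',z')|\le3|Q(e,z)-Q(e',z')|$;

(d) $b(e,z)\ge\langle e,H(\mu)z\rangle$ for every $\mu\in U$.

*Proof:* See the Appendix. ∎

We define the energy of two consecutive errors by

$$V(z,e)=\|z\|^2+\beta\|e\|^2+\alpha\big(b(e,z)-\gamma\langle e,z\rangle\big).\tag{11}$$

The next lemma is the only place where the inequalities (8) are used.

**Lemma 3.3:** If Hypotheses 3.1 and 3.2 hold, then, for all $e,z\in X$,

$$V(z,e)\ge\big(\|z\|-q\|e\|\big)^2-C\big(\|P^\perp e\|\|z\|+\|e\|\|P^\perp z\|\big).$$

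*Proof:* Suppose first that $e$ and $z$ are unit vectors in $T$. Let $\mu$ be the multiplier which (8) assigns to $e+z$. Then

$$\begin{aligned}
4\langle e,H(\mu)z\rangle&=\langle e+z,H(\mu)(e+z)\rangle-\langle e-z,H(\mu)(e-z)\rangle\\
&\ge m\|e+z\|^2-M\|e-z\|^2\\
&=4\gamma\langle e,z\rangle-2(M-m).
\end{aligned}$$

By Lemma 3.2(a), (d) and by (6), it follows that

$$\alpha\big(b(e,z)-\gamma\langle e,z\rangle\big)\ge-2q\|e\|\|z\|\qquad\forall e,z\in T.\tag{12}$$

For general $e$ and $z$, apply (12) to $Pe$ and $Pz$. By Lemma 3.2(c), this substitution changes the left side of (12) by at most $C(\|P^\perp e\|\|z\|+\|e\|\|P^\perp z\|)$. Since $\beta=q^2$, the result follows. ∎

We now show that one iteration reduces the energy by the factor $\beta$, up to terms of higher order. Write $e_k=x_k-\hat x$.

**Lemma 3.4:** Suppose that Hypotheses 3.1 and 3.2 hold, that $r$ is small, and that $\|e_k\|,\|e_{k-1}\|\le r$. Let

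$$\nu=\max\{\|P^\perp e_k\|,\|P^\perp e_{k-1}\|\},\qquad\varepsilon=r\nu+r^{17/8}+\omega(r)r^2.$$

Then

$$\|e_{k+1}\|\le Cr,\qquad\|P^\perp e_{k+1}\|\le Cr^{9/8},\tag{13}$$

and

$$V(e_{k+1},e_k)\le\begin{cases}\beta\|e_0\|^2+C\varepsilon,&k=0,\\ \beta V(e_k,e_{k-1})+C\varepsilon,&k\ge1.\end{cases}\tag{14}$$

*Proof:* Write $e=e_k$, $e'=e_{k-1}$, $c=c(x_k)$ and $u=c+P^\perp e$. By Lemma 3.1, $\|u\|\le Cr^{9/8}$ and $\|c\|\le\nu+Cr^{9/8}$. Note also that $\varepsilon\le3r^2$.

Set $v=(1+\beta_k)e-\beta_ke'$ and

$$W(z)=2F(x_k)+F'(x_k)(z-e+c)-2\hat\psi\mathbf 1.$$

By (7), $e_{k+1}$ minimizes

$$\Theta(z)=2\alpha_k\varphi(W(z))+\|z-v\|^2.$$

When (10) is substituted in $W$, the two terms $Q(e,e)$ cancel. This is the effect of doubling. Since $A(e+c)=Au$ and $|Q(e,c)|\le C\varepsilon$, we obtain

$$\big|W(z)-A(z+u)-Q(e,z)\big|\le C\varepsilon+\omega(r)\,r\|z\|.\tag{15}$$

Let $w$ attain $b(e,\beta_ke')$, with $\|w\|\le Cr^2$, and consider the comparison point

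$$z^\circ=\beta_kPe'+w-u.$$

Then $A(z^\circ+u)=Aw$ and $r\|z^\circ-\beta_ke'\|\le C\varepsilon$. By (15) and Lemma 3.2,

$$\Theta(z^\circ)\le2\alpha_k\beta_k\,b(e,e')+\|\beta_ke'-v\|^2+C\varepsilon.\tag{16}$$

In particular, $\Theta(z^\circ)\le Cr^2$.

From now on let $z=e_{k+1}$. By (9) and (15),

$$Cr^2\ge\Theta(z)\ge2\alpha_k\sigma\|P^\perp(z+u)\|+\|z-v\|^2-Cr(r+\|z\|).$$

Since $\|v\|\le3r$, this gives first $\|z\|\le Cr$ and then $\|P^\perp(z+u)\|\le Cr^2$. Hence (13) holds.

It now follows from (15) and the definition of $b$ that $\varphi(W(z))\ge b(e,z)-C\varepsilon$. Strong convexity of $\Theta$ gives

$$\Theta(z)+\|z-z^\circ\|^2\le\Theta(z^\circ),$$

and we have $\|z-z^\circ\|^2\ge\|z-\beta_ke'\|^2-C\varepsilon$. Combine these three inequalities with (16) and the identity

$$\|z-v\|^2+\|z-\beta_ke'\|^2-\|\beta_ke'-v\|^2=2\langle z-v,z-\beta_ke'\rangle.$$

The result is

$$\langle z-v,z-\beta_ke'\rangle+\alpha_kb(e,z)-\alpha_k\beta_k\,b(e,e')\le C\varepsilon.\tag{17}$$

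If $k\ge1$, then by (6),

$$\langle z-v,z-\beta e'\rangle=\|z\|^2-\beta^2\|e'\|^2-\alpha\gamma\langle e,z\rangle+\alpha\beta\gamma\langle e,e'\rangle.$$

Because $b(e,e')=b(e',e)$, the left side of (17) is exactly $V(z,e)-\beta V(e,e')$.

If $k=0$, then (17) reads $b(e,z)-\gamma\langle e,z\rangle\le-\gamma\|z\|^2+C\varepsilon$. Hence, by (6),

$$V(z,e)\le\beta\|e\|^2-\beta\|z\|^2+C\varepsilon.$$

This proves (14). ∎

**Theorem 3.2:** Suppose that Hypotheses 3.1 and 3.2 hold, and that Algorithm 2.1 generates $\{x_k\}$ from the point $y$.

(a) For every $\lambda\in(q,1)$ there is a $\bar\rho>0$ such that, if $\|y-\hat x\|\le\bar\rho$, then

$$\|x_k-\hat x\|\le\frac{2\lambda}{\lambda-q}\,\lambda^k\|y-\hat x\|\qquad\forall k\ge0.$$

(b) Suppose in addition that, for some $K>0$, $\omega(r)\le Kr$ whenever $r\le1/K$, as is the case for locally Lipschitz Hessians. Then there is a $\bar\rho>0$ such that, if $\|y-\hat x\|\le\bar\rho$, then

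$$\|x_k-\hat x\|\le2(k+1)\left(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\right)^{k}\|y-\hat x\|\qquad\forall k\ge0.\tag{18}$$

This radius depends only on $m$, $M$, $\sigma$, $\|A\|$, $\|Q\|$ and $K$, and not otherwise on $p$ or the dimension of $X$.

*Proof:* We prove both parts together, taking $\lambda=q$ in (b). Let $\rho=\|y-\hat x\|$. If $\rho=0$, then (9) shows that every $x_k$ equals $\hat x$. Suppose that $\rho>0$, and define

$$s_k=\sum_{i=0}^k(q/\lambda)^i,\qquad R_k=2\rho\lambda^ks_k,\qquad r_k=R_k/q.$$

Then

$$R_{k+1}=qR_k+2\rho\lambda^{k+1}.\tag{19}$$

Both assertions follow once we show that $\|e_k\|\le R_k$ for all $k$.

Let $\bar\omega(r)=\omega(r)+r^{1/8}$ and

$$S(\rho)=\sup_{k\ge0}\ \sum_{i=0}^k(q/\lambda)^{2(k-i)}s_i^2\,\bar\omega(r_i).$$

In both cases $\sup_ir_i\to0$ as $\rho\to0$, so we may assume that every $r_i$ is small. We claim that $S(\rho)\to0$ as well. In case (a), this holds because the $s_i$ are bounded and the geometric weights are summable. In case (b),

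$$S(\rho)\le(K+1)\sum_{i=0}^\infty(i+1)^2\big(2\rho(i+1)q^{i-1}\big)^{1/8},$$

which is $\rho^{1/8}$ times a constant depending on $K$ and $q$.

By Lemma 3.1, $\|e_0-P(y-\hat x)\|\le C\rho^{9/8}$. For sufficiently small $\rho$, therefore,

$$\|e_0\|\le\tfrac32\rho\le R_0,\qquad\|P^\perp e_0\|\le Cr_0^{9/8}.$$

Suppose that $\|e_i\|\le R_i$ for $0\le i\le k$. By (19), $R_{i-1}\le r_i$ and $r_{i-1}\le r_i/q$ for $i\ge1$. Hence Lemma 3.4 applies at each index $i\le k$, with $r=r_i$.

By (13), the normal components of $e_{i-1}$, $e_i$ and $e_{i+1}$ are at most $Cr_i^{9/8}$. This constant does not grow with $i$, because the constant in (13) is independent of $\nu$. Thus the error terms at index $i$, in both Lemma 3.3 and (14), are at most $C\bar\omega(r_i)r_i^2$.

Iterating (14) and then applying Lemma 3.3,

$$\begin{aligned}
\big(\|e_{k+1}\|-q\|e_k\|\big)^2&\le q^{2k+2}\|e_0\|^2+C\sum_{i=0}^kq^{2(k-i)}\bar\omega(r_i)r_i^2\\
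&\le\lambda^{2k+2}\rho^2\big(\tfrac94+CS(\rho)\big).
\end{aligned}$$

Choose $\bar\rho$ so that, in addition to the preceding requirements, $CS(\rho)\le7/4$ for $\rho\le\bar\rho$. Then

$$\|e_{k+1}\|\le qR_k+2\rho\lambda^{k+1}=R_{k+1},$$

which completes the induction. ∎

Theorem 3.1 is governed by the least favorable multiplier. In Theorem 3.2 the favorable ones suffice. For example, if a single $\mu\in U$ satisfies $m\le H(\mu)\le M$ on $T$, then the theorem applies with this pair, and the algorithm does not need to know $\mu$.

The ratio $q$ cannot be reduced. This is classical, and we include the short proof.

**Proposition 3.1:** (Refs. 7 and 8) Let $X$ be infinite-dimensional, $0<m<M$ and $\rho>0$. Consider any deterministic method which starts at $y_0=0$ and computes $y_k$ from evaluations at $y_0,\dots,y_{k-1}$. There is a quadratic problem (1), with $p=1$ and minimizer $\hat x$, such that $(m,M)$ is admissible, $\|\hat x\|=\rho$, and

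$$\|y_k-\hat x\|\ge q^k\rho\qquad\forall k\ge0.$$

*Proof:* For an orthonormal sequence $\{u_i\}_{i\ge1}$ and $a>0$, let

$$f(x)=\frac m2\|x\|^2+\frac{M-m}8\Big[(\langle u_1,x\rangle-a)^2+\sum_{i\ge1}\langle u_i-u_{i+1},x\rangle^2\Big].$$

Its Hessian lies between $m$ and $M$. Since $(1-q)^2/q=4m/(M-m)$, its minimizer is $\hat x=a\sum_iq^iu_i$. Choose $a$ so that $\|\hat x\|=\rho$.

Choose $u_{k+1}$ recursively, orthogonal to $u_1,\dots,u_k$ and to $y_0,\dots,y_k$. This is consistent, because the evaluation at $y_k$ then depends only on $u_1,\dots,u_{k+1}$. Since $y_k$ is orthogonal to $u_i$ for $i>k$,

$$\|y_k-\hat x\|^2\ge a^2\sum_{i>k}q^{2i}=q^{2k}\rho^2.\qquad∎$$

## 4. A Descent Version Using an Armijo Step-Size Rule

Algorithm 2.1 is local, need not decrease $\psi$, and requires $I$, $m$ and $M$. We remove these restrictions by using it to propose points to the Pshenichnyi algorithm. Define

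$$\theta(x)=\min_{h\in X}\ \max_{j\in\mathbf p}\big\{f^j(x)-\psi(x)+\langle\nabla f^j(x),h\rangle\big\}+\tfrac12\|h\|^2,\tag{20}$$

and let $h(x)$ be the minimizer. By duality (Ref. 1), $\theta(x)$ is the maximum over the unit simplex of

$$\sum_j\mu^j\big(f^j(x)-\psi(x)\big)-\tfrac12\Big\|\sum_j\mu^j\nabla f^j(x)\Big\|^2.$$

Thus $\theta$ is continuous and nonpositive, and it vanishes exactly at the stationary points.

Fix an enumeration of all rational triples $(m,M,\lambda)$ with $0<m<M$ and $q<\lambda<1$, where $q$ is computed from $(m,M)$. We regard $\lambda$ as the ratio which the triple promises.

**Algorithm 4.1.**

*Data:* $x\in X$.

For $s=1,2,\dots$, let $\mathcal L$ consist of the first $s$ triples, and perform the following iteration $s^2$ times.

*Step 1:* If $\theta(x)=0$, stop. Otherwise set $x'=x+th(x)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ for which $\psi(x+th(x))-\psi(x)\le\frac12t\theta(x)$.

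*Step 2:* If $\mathcal L$ is empty, set $x^+=x'$ and go to Step 4. Otherwise select a triple in $\mathcal L$ with least $\lambda$. Run $s$ iterations of Algorithm 2.1 from $x$, with the pair $(m,M)$ of this triple and with

$$J=\{j\mid f^j(x)\ge\psi(x)-1/s\}.$$

Call the result $z$. Let $x^+$ be whichever of $x'$ and $z+h(z)$ has the smaller value of $\psi$.

*Step 3:* If $|\theta(x^+)|>\lambda^{2s}|\theta(x)|$, delete the selected triple from $\mathcal L$.

*Step 4:* Replace $x$ by $x^+$. ∎

The test in Step 3 is justified by the following estimates. Bounds of this kind underlie the linear convergence results of Refs. 1, 3 and 4. In this section, constants may depend on the problem.

**Lemma 4.1:** If (2) holds, then, for all $x$ near $\hat x$,

$$C^{-1}\big(\psi(x)-\hat\psi\big)\le|\theta(x)|\le C\big(\psi(x)-\hat\psi\big),\tag{21}$$

$$\psi(x+h(x))-\hat\psi\le C\|x-\hat x\|^2,\tag{22}$$

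and the step size in Step 1 is at least $1/C$.

*Proof:* See the Appendix. ∎

**Theorem 4.1:** Suppose that the functions $f^j$ are twice continuously differentiable, and that Algorithm 4.1 generates an infinite sequence $\{x_i\}$. Let $N_i$ be the total number of evaluations used to obtain $x_i$. Then

(a) $\{\psi(x_i)\}$ decreases, and every accumulation point of $\{x_i\}$ is stationary;

(b) if $x_i\to\hat x$ and $\psi$ has quadratic growth at $\hat x$, then

$$\limsup_{i\to\infty}\|x_i-\hat x\|^{1/N_i}\le\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad
\limsup_{i\to\infty}\big(\psi(x_i)-\hat\psi\big)^{1/N_i}\le\left(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\right)^2.\tag{23}$$

*Proof:* (a) Strong convexity in (20) gives $\|h(x)\|^2\le2|\theta(x)|$. If $t\in[0,1]$ and the Hessians are bounded by $L$ on the segment from $x$ to $x+th(x)$, then

$$\psi(x+th(x))-\psi(x)\le t\theta(x)-\tfrac12t(1-Lt)\|h(x)\|^2.\tag{24}$$

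Hence Step 1 is well defined and decreases $\psi$. Near a point $\bar x$ with $\theta(\bar x)<0$, (24) shows that the decrease is bounded away from zero. If $\bar x$ were an accumulation point, this would contradict $\psi(x_i)\downarrow\psi(\bar x)$.

(b) Write $g_i=\psi(x_i)-\hat\psi$. By Step 1 and Lemma 4.1, $g_{i+1}\le(1-1/C)g_i$ for large $i$. By (2), $\|x_i-\hat x\|$ then decreases geometrically in $i$. It is therefore $o(1/s)$ during stage $s$, and so $J=I$ in all sufficiently late stages.

Let $\hat q=(\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)$. Admissible pairs exist by Proposition 2.1, and admissibility is preserved when $m$ is decreased or $M$ is increased. Hence we can fix a rational triple $(m,M,\lambda)$ with $(m,M)$ admissible and with $\lambda$ as close to $\hat q$ as we wish. Choose $\lambda'\in(q,\lambda)$.

Suppose that this triple is selected at $x_i$ in a late stage $s$. Theorem 3.2(a), (22) and (2) give

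$$g_{i+1}\le C\|z-\hat x\|^2\le C(\lambda')^{2s}\|x_i-\hat x\|^2\le C(\lambda')^{2s}g_i.$$

By (21), the triple passes the test in Step 3 once $s$ is large. It is therefore never deleted in a late stage, and every triple selected in such a stage promises a ratio of at most $\lambda$.

At most $s$ deletions occur in stage $s$. In a late stage, each of the remaining iterations satisfies $g_{i+1}\le C\lambda^{2s}g_i$, by Step 3 and (21). No iteration increases $g_i$. Moreover, each iteration of a late stage uses at most $s+C$ evaluations, since the Armijo step is bounded below.

Consequently, for $x_i$ produced in stage $s+1$,

$$N_i\le C+\sum_{t\le s+1}t^2(t+C)=\big(\tfrac14+o(1)\big)s^4,$$

$$\log g_i\le C+\sum_{t\le s}(t^2-t)(2t\log\lambda+C)=\big(\tfrac14+o(1)\big)s^4\log\lambda^2.$$

Thus $\limsup g_i^{1/N_i}\le\lambda^2$. Letting $\lambda\downarrow\hat q$ proves the second inequality in (23). The first then follows from (2). ∎

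The search over triples serves to show that ignorance of $m$ and $M$ does not affect the asymptotic ratio. We make no claim for its efficiency in the early stages.

## 5. Composite Minimax Problems

As in Ref. 1, consider

$$\min_{x\in X}\ \max_{j\in\mathbf p}\ g^j(A_jx),\tag{25}$$

where each $A_j:X\to\mathbb R^{l_j}$ is a bounded linear map. If the maps $A_j$, $j\in I$, have a nontrivial common null space, then $\hat x$ is not an isolated minimizer and no pair is admissible. Let

$$Z=\sum_{j\in I}\operatorname{Range}(A_j^T).$$

**Theorem 5.1:** Suppose that the functions $g^j$ are twice continuously differentiable, and that $0<m<M$ satisfy the definition (8) of admissibility with $T\cap Z$ in place of $T$. Let Algorithm 2.1 be applied to (25) from $y$, with $J=I$. Then the conclusions of Theorem 3.2 hold, part (b) under its additional assumption, with $\hat x$ replaced by the projection $\bar x$ of $y$ onto $\hat x+Z^\perp$. If $y$ is near $\hat x$, then $\psi(\bar x)=\hat\psi$.

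*Proof:* The map $F$ is invariant under translations in $Z^\perp$. Hence the minimizer in (5) lies in $Z$, and so does $x_{k+1}-x_k-\beta_k(x_k-x_{k-1})$ in (7). All the iterates therefore lie in $y+Z=\bar x+Z$.

The vectors $x_k-\bar x$ are the iterates of Algorithm 2.1 on the space $Z$, applied to the map

$$\zeta\mapsto F(\bar x+\zeta)=F(\hat x+\zeta).$$

This restricted problem does not depend on $y$, and it satisfies Hypotheses 3.1 and 3.2 at $\zeta=0$. Theorem 3.2 gives the first assertion. The second holds because $F(\bar x)=\hat\psi\mathbf 1$ and the inactive functions remain below $\hat\psi$ near $\hat x$. ∎

The inner product on $Z$ is at our disposal. Following the variable metric idea of Polak and Wiest (Ref. 16), take it to be $\sum_{j\in I}w^j\langle A_j\zeta,A_j\zeta'\rangle$ with weights $w^j>0$. Suppose that the Hessians $\nabla^2g^j(A_j\hat x)$ lie between $l$ and $L$, where $0<l<L$, and that some $\mu\in U$ satisfies $0<a_1\le\mu^j/w^j\le a_2$ for all $j\in I$. Then $(a_1l,a_2L)$ is admissible on $Z$ in this inner product. The resulting condition number, $a_2L/(a_1l)$, does not involve the singular values of the $A_j$.

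The local theorem also extends to the function

$$\psi(x)=\lambda_{\max}(G(x)),\tag{26}$$

where $G(x)$ is a symmetric matrix. Let $d$ be the multiplicity of the largest eigenvalue of $G(\hat x)$. For $x$ near $\hat x$, let $\Pi(x)$ be the spectral projection for the $d$ largest eigenvalues of $G(x)$. Fix a matrix $B$ with $d$ columns such that $B^T\Pi(\hat x)B$ is nonsingular, and set

$$E(x)=\Pi(x)B\big(B^T\Pi(x)B\big)^{-1/2},\qquad F(x)=E(x)^TG(x)E(x).$$

The values $F(x)$ and $F'(x)$ are determined by $G(x)$ and $G'(x)$.

We read Sections 2 and 3 with the following substitutions. The space $\mathbb R^J$ becomes the symmetric $d\times d$ matrices with the operator norm, $\mathbf 1$ becomes the identity, and $\max$ and $\min$ become the extreme eigenvalues. We take $T=\operatorname{Null}(A)$. The set $U$ consists of the positive semidefinite matrices $\mu$ of trace one with $A^*\mu=0$, and $\langle e,H(\mu)z\rangle=\operatorname{tr}(\mu\,Q(e,z))$. The subproblems (5) and (7) become convex semidefinite programs.

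**Theorem 5.2:** Suppose that $G$ is twice continuously differentiable and that (26) satisfies (2). Then $(m_0,M)$ is admissible for all sufficiently large $M$. For every admissible pair, Theorem 3.2 holds for Algorithm 2.1 applied to this $F$.

*Proof:* Near $\hat x$, $F(x)$ is an analytic function of $G(x)$, and its eigenvalues are the $d$ largest eigenvalues of $G(x)$. Thus $F$ is twice continuously differentiable, $\psi=\lambda_{\max}\circ F$, and $F(\hat x)=\hat\psi\mathbf 1$.

The proof of Proposition 2.1 applies, with the minimax theorem over the compact set of positive semidefinite matrices of trace one in place of linear programming duality.

Apart from $F(\hat x)=\hat\psi\mathbf 1$, the proofs of Lemmas 3.1–3.4 and Theorem 3.2 use only the following properties of the range space:

- it is finite-dimensional;
- $\max$ is sublinear, and $\max(w+t\mathbf 1)=\max(w)+t$;
- $\min(w)=-\max(-w)$, and $|w|$ is the larger of $\max(w)$ and $-\min(w)$;
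- $\langle\mu,w\rangle\le\max(w)$ for every $\mu\in U$.

All of these hold for symmetric matrices. ∎

## 6. Conclusion

At a minimizer with quadratic growth, a finite minimax problem can be solved at the asymptotic ratio which is optimal for a convex quadratic with the same condition number. Nonconvexity, dependent gradients and the failure of strict complementary slackness do not worsen this ratio. It is attained by a descent method which needs no problem-dependent parameters.

Two qualifications apply. First, the radius in Theorem 3.2 depends on the constant $\sigma$ in (9), and the neighborhood in which the active set can be recognized depends on the gap to the inactive functions. Second, optimality refers to bounds which do not depend on the dimension. In a fixed dimension $n$, on the order of $n$ evaluations suffice to approximate the Hessians, after which faster convergence may be possible. We have not treated general semi-infinite problems, or solution sets which are not locally affine.

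## 7. Appendix

**Proof of Lemma 3.1:** Write $x=\hat x+e$, $c=c(x)$, $\tau=\tau(x)$ and $a=P^\perp e$. By (10), for every $w$,

$$\big|F(x)+F'(x)w-\hat\psi\mathbf 1-A(e+w)\big|\le Cr(r+\|w\|).\tag{27}$$

Taking $w=0$ shows that $\tau\le Cr^{1/2}$. Comparing $c$ in (5) with $0$ and with $-a$, and noting that $A(e-a)=0$, we obtain

$$\operatorname{osc}\big(F(x)+F'(x)c\big)^2+\tau\|c\|^2\le\min\big\{\tau^4,\ Cr^4+\tau\|a\|^2\big\}.\tag{28}$$

If $\tau<r$, then $\|c\|^2\le\tau^3\le r^3$; this includes the case $\tau=0$, where $c=0$. If $\tau\ge r$, we use the second bound in (28). In either case,

$$\|c\|^2\le\|a\|^2+Cr^3.\tag{29}$$

In particular, $\|c\|\le Cr$. Inequality (28) also gives $\operatorname{osc}(F(x)+F'(x)c)\le Cr^{5/4}$. By (9) and (27),

$$\sigma\|a+P^\perp c\|\le\operatorname{osc}\big(A(e+c)\big)\le Cr^{5/4}.\tag{30}$$

Finally, since $a\in T^\perp$, (29) and (30) yield

$$\|c+a\|^2=\|c\|^2-\|a\|^2+2\langle a+P^\perp c,a\rangle\le Cr^{9/4}.\qquad∎$$

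**Proof of Lemma 3.2:** We may restrict $w$ to the finite-dimensional space $T^\perp$. On this space, (9) gives

$$\varphi\big(Aw+Q(e,z)\big)\ge\sigma\|w\|-3|Q(e,z)|,$$

while the value at $w=0$ is at most $3|Q(e,z)|$. Hence the infimum is attained, at a point with $\|w\|\le6|Q(e,z)|/\sigma$. This proves (b), and shows that $b(e,0)=0$.

Part (a) follows from the symmetry of $Q$ and the homogeneity of $\varphi$. Part (c) follows from the Lipschitz property of $\varphi$. For (d), if $\mu\in U$, then, for every $w$,

$$\varphi\big(Aw+Q(e,z)\big)\ge\langle\mu,Aw+Q(e,z)\rangle=\langle e,H(\mu)z\rangle.\qquad∎$$

**Proof of Lemma 4.1:** Write $e=x-\hat x$, $r=\|e\|$, $g=\psi(x)-\hat\psi$ and

$$\ell^j(h)=f^j(x)+\langle\nabla f^j(x),h\rangle.$$

Since $\ell^j(-e)\le f^j(\hat x)+Cr^2$, the choice $h=-e$ in (20) gives

$$\theta(x)\le-g+C_1r^2\tag{31}$$

for some constant $C_1$. By Proposition 2.1, there exists $\mu\in U$. For every $h$,

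$$\max_j\ell^j(h)\ge\sum_{j\in I}\mu^j\ell^j(h)\ge\hat\psi-Cr^2-Cr\|h\|.$$

Therefore

$$\theta(x)\ge-g-Cr^2-Cr\|h(x)\|+\tfrac12\|h(x)\|^2.$$

Together with (31), this shows that $\|h(x)\|\le Cr$ and $|\theta(x)|\le g+Cr^2$. The upper bound in (21) follows from (2). The bound on the step size follows from (24), and (22) follows from (24) with $t=1$ and (31).

It remains to prove the lower bound in (21). If $g\ge2C_1r^2$, it follows from (31). Suppose that $g<2C_1r^2$. With $A$ and $Q$ formed from the active functions, (10) gives the componentwise inequality

$$Ae+\tfrac12Q(e,e)\le\tilde g\mathbf 1,\qquad\tilde g=g+\tfrac12\omega(r)r^2.\tag{32}$$

In particular, $Ae\le Cr^2\mathbf 1$. Let $\delta=\min\{\frac12,m_0\}$, and consider the following linear system in $w$:

$$Aw\le(1-2\delta)\big(\tilde g\mathbf 1-\tfrac12Q(e,e)\big)-(1-\delta)Ae.\tag{33}$$

By (32), it has the solution $w=-\delta e$. Every component of its right side is at least $-Cr^2$.

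Hoffman's bound (Ref. 17) states that the distance from a point to the solution set of a consistent finite system $Aw\le v$ is at most a constant, depending only on $A$, times the largest violation at that point. Applying it on $T^\perp$ at the point $0$, we obtain a solution of (33) with $\|w\|\le Cr^2$.

Let $h=-\delta e+w$. For $j\in I$, (10) and (33) give

$$\ell^j(h)-\hat\psi=\Big[A\big((1-\delta)e+w\big)+\big(\tfrac12-\delta\big)Q(e,e)\Big]^j+o(r^2)\le(1-2\delta)g+o(r^2).$$

For $j\notin I$, we have $\ell^j(h)<\hat\psi$ when $r$ is sufficiently small, so the same upper bound holds. By (2) and $\delta\le m_0$,

$$\tfrac12\|h\|^2=\tfrac12\delta^2r^2+o(r^2)\le\delta g+o(r^2).$$

Substituting $h$ in (20) gives $\theta(x)\le-\delta g+o(r^2)$. By (2), this is at most $-\delta g/2$ for $x$ near $\hat x$. ∎

## References

1. Wiest, E. J., and Polak, E., *On the Linear Convergence of the Pshenichnyi Method of Linearizations*, Memorandum UCB/ERL M89/55, University of California, Berkeley, 1989.
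2. Pshenichnyi, B. N., and Danilin, Yu. M., *Numerical Methods in Extremal Problems*, Mir, Moscow, 1978.
3. Anitescu, M., *Degenerate Nonlinear Programming with a Quadratic Growth Condition*, SIAM Journal on Optimization, Vol. 10, 2000.
4. Drusvyatskiy, D., and Lewis, A. S., *Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods*, Mathematics of Operations Research, Vol. 43, 2018.
5. Davis, D., and Jiang, L., *A Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth*, arXiv:2205.00064, 2022.
6. Polyak, B. T., *Some Methods of Speeding Up the Convergence of Iteration Methods*, USSR Computational Mathematics and Mathematical Physics, Vol. 4, 1964.
7. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
8. Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
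9. Hinder, O., Sidford, A., and Sohoni, N., *Near-Optimal Methods for Minimizing Star-Convex Functions and Beyond*, Conference on Learning Theory, 2020.
10. Liang, J., Fadili, J., and Peyré, G., *Activity Identification and Local Linear Convergence of Forward–Backward-Type Methods*, SIAM Journal on Optimization, Vol. 27, 2017.
11. Lessard, L., Recht, B., and Packard, A., *Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints*, SIAM Journal on Optimization, Vol. 26, 2016.
12. Ochs, P., Chen, Y., Brox, T., and Pock, T., *iPiano: Inertial Proximal Algorithm for Nonconvex Optimization*, SIAM Journal on Imaging Sciences, Vol. 7, 2014.
13. Jacobson, D. H., and Oksman, W., *An Algorithm That Minimizes Homogeneous Functions of N Variables in N+2 Iterations and Rapidly Minimizes General Functions*, Journal of Mathematical Analysis and Applications, Vol. 38, 1972.
14. Goujaud, B., Taylor, A., and Dieuleveut, A., *Quadratic Minimization: From Conjugate Gradient to an Adaptive Heavy-Ball Method with Polyak Step-Sizes*, preprint, 2022.
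15. Bonnans, J. F., and Shapiro, A., *Perturbation Analysis of Optimization Problems*, Springer, 2000.
16. Polak, E., and Wiest, E. J., *Variable-Metric Technique for the Solution of Affinely Parametrized Nondifferentiable Optimal Design Problems*, Journal of Optimization Theory and Applications, Vol. 66, 1990.
17. Hoffman, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, 1952.
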